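\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\supp}{supp}
\newcommand{\Q}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Dependence of dissipation on the initial distribution:\\
a proof from Gibbs' inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolchinsky and Wolpert showed that if the least dissipative initial distribution
of a process has full support, then the extra work dissipated by any other
initial distribution is the drop in Kullback--Leibler divergence between the
two. We prove this theorem by evaluating one identity at two distributions and
applying Gibbs' inequality. No derivative is taken. The proof covers finite
state spaces, and also countably infinite ones, provided that a minimizer exists
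and that the entropy and heat terms defining dissipation are finite. When the
two divergences are placed on opposite sides of the equation, no support
condition is needed. We also recover the versions of the theorem for cyclic
coarse-grained computers and, with one monotone limit, for convex sets of
initial distributions.
\end{abstract}

\section{Introduction}

Much of nonequilibrium statistical physics concerns \emph{dissipated work}, the
part of the work spent on a system that is lost for
good~\cite{seifert,esposito,parrondo}. A device is built once and then used on
many kinds of input, so it matters how this loss varies with the distribution in
which the device starts. Kolchinsky and Wolpert~\cite{kw17} found the answer. If
$q_0$ minimizes the dissipation $W_d$ of a fixed process and has full support,
then for any other initial distribution $r_0$,
\begin{equation}
W_d(r_0)-W_d(q_0)=D(r_0\Vert q_0)-D(r_1\Vert q_1)\,.
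\label{eq:kw}
\end{equation}
Here $r_1$ and $q_1$ are the final distributions and $D$ is the
Kullback--Leibler (KL) divergence. The right side, now usually called
\emph{mismatch cost}, has become a standard tool in the thermodynamics of
circuits and Turing machines~\cite{wk20,kw20}.

The general proofs of Eq.~\eqref{eq:kw} that we know all study $W_d$
infinitesimally close to $q_0$. The original one computes the gradient and uses
stationarity at an interior minimum~\cite{kw17}, as does its quantum
counterpart~\cite{rg}. A compact recent proof for finite systems differentiates
$W_d$ and evaluates a Lagrange multiplier, after excluding boundary minima by an
asymptotic expansion~\cite[Sec.~SI]{yaw}. Infinite systems, including quantum
ones, are treated in~\cite{kw21} by computing a one-sided derivative and then
approximating $r_0$ by states of finite rank. For the special case of
deterministic maps, Condon \emph{et al.}\ give a streamlined derivation from the
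heat function, working on one preimage at a time~\cite[App.~C]{condon}.

Here we replace the local analysis with a direct comparison. From $q_0$ we build
a set of weights $w$ for which Eq.~\eqref{eq:kw} holds by construction, with $w$
in place of $q_0$ in the first divergence. Putting $r_0=q_0$ and then
$r_0\propto w$ shows that $w=q_0$, which finishes the proof. Apart from the
minimality of $q_0$, the only inequality used is Gibbs' inequality.

The weights themselves are not new. Once normalized, they are one step of the
Blahut--Arimoto iteration~\cite{arimoto,blahut}, and the comparison we make is
the usual reason that this iteration is monotone. Ramakrishnan \emph{et
al.}~\cite{risb} use the iteration to optimize functions of the same form as
$W_d$, and Yousef \emph{et al.}~\cite{yaw} use it to compute minimax priors. Our
bound $\sum_x w(x)\le1$ is also an instance of the duality between entropy
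inequalities and Brascamp--Lieb inequalities, due to Carlen and
Cordero-Erausquin~\cite{cce}, who also treat equality cases, and extended to
stochastic maps in~\cite{lccv}. For deterministic maps it is related to the
Kraft-type condition on heat in~\cite{kw20}. Our contribution is the observation
that one such step, taken at the minimizer, proves Eq.~\eqref{eq:kw} outright.

After giving the proof, we apply it to computers described by coarse-grained
states. Appendix~\ref{app:convex} proves the generalization to convex sets of
initial distributions given in~\cite{kw17}.

\section{Formal background}

We use the setting of~\cite{kw17}, in units where $kT=1$. A system has a finite
or countably infinite set of states $X$. A process enters only through its
\textbf{map} $P(y|x)$, the probability of ending in $y$ after starting in $x$,
and through the expected heat $\Q(x)\in\mathbb R$ absorbed from the bath after
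starting in $x$. An initial distribution $p_0$ has final distribution
$p_1(y)=\sum_xP(y|x)p_0(x)$ and \textbf{dissipation}
\begin{equation}
W_d(p_0)=S(p_1)-S(p_0)-\langle\Q\rangle_{p_0}\,,
\label{eq:wd}
\end{equation}
where $S(p)=-\sum_xp(x)\ln p(x)$. We call $p_0$ \textbf{admissible} if the three
terms are finite, that is, if $S(p_0)$, $S(p_1)$ and $\langle|\Q|\rangle_{p_0}$
are finite. A \textbf{prior} is a minimizer of $W_d$ among admissible
distributions. When $X$ is finite, every distribution is admissible and a prior
exists by compactness.

For a distribution $p$ and weights $w\ge0$, which need not be normalized, write
\[
D(p\Vert w):=\sum_xp(x)\ln\frac{p(x)}{w(x)}\,.
\]
Terms of probability zero are omitted from all averages, and we set
$\ln0=-\infty$ and $e^{-\infty}=0$. \textbf{Gibbs' inequality} states that
\begin{equation}
\text{if }\ \sum_xw(x)\le1\,,\ \text{ then }\ D(p\Vert w)\ge0\,,\
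\text{ with equality only if }w=p\,.
\label{eq:gibbs}
\end{equation}
To see this, sum $p\ln(p/w)\ge p-w$ over $\supp p$. Equality forces $w=p$ on
$\supp p$, which leaves no weight for other states.

\section{Dissipation due to incorrect priors}
\label{sec:main}

Let $q_0$ be a prior, and give each state the weight
\begin{equation}
w(x):=\exp\Big[W_d(q_0)+\Q(x)+\sum_yP(y|x)\ln q_1(y)\Big]\,.
\label{eq:w}
\end{equation}
For every admissible $r_0$, averaging $\ln r_0-\ln w$ gives
\begin{align}
D(r_0\Vert w)
&=-S(r_0)-W_d(q_0)-\langle\Q\rangle_{r_0}-\sum_yr_1(y)\ln q_1(y)\nonumber\\
&=\big[W_d(r_0)-W_d(q_0)\big]+D(r_1\Vert q_1)\,.
\label{eq:key}
\end{align}
We evaluate this identity twice, taking $X$ to be finite for the moment.

First put $r_0=q_0$. Both terms on the right vanish, so $D(q_0\Vert w)=0$. In
particular, the total weight $Z:=\sum_xw(x)$ is positive.

Next put $r_0=w/Z$. The left side is $-\ln Z$. On the right, the bracket is
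non-negative because $q_0$ is a prior, and the divergence is non-negative too.
So $Z\le1$.

By the equality case of Eq.~\eqref{eq:gibbs}, these two facts give $w=q_0$.
Eq.~\eqref{eq:key} is therefore the result we want.

\begin{theorem}\label{thm:main}
Let $X$ be finite or countably infinite, and let $q_0$ be a prior. For every
admissible $r_0$,
\begin{equation}
D(r_0\Vert q_0)=\big[W_d(r_0)-W_d(q_0)\big]+D(r_1\Vert q_1)\,,
\label{eq:main}
\end{equation}
where both sides may be $+\infty$. Hence the two divergences are finite or
infinite together, and Eq.~\eqref{eq:kw} holds whenever its right side is not
$\infty-\infty$. In particular, it holds for all $r_0$ if $X$ is finite and
$q_0$ has full support.
\end{theorem}

It remains to check two points when $X$ is infinite. Eq.~\eqref{eq:key} is still
valid, with values in $(-\infty,\infty]$, because the double sum containing
$\ln q_1$ has terms of one sign and the other sums converge absolutely. In the
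second evaluation, take $r_0$ proportional to $w$ on a finite non-empty set
$A\subseteq\supp w$, and zero elsewhere. This $r_0$ is admissible: it has finite
support, and $S(r_1)\le-\sum_yr_1(y)\ln q_1(y)$, which is finite because $w>0$
on $A$. We obtain $\sum_{x\in A}w(x)\le1$ for every such $A$, so again
$Z\le1$.\qed

\section{Discussion of the proof}

The mechanism is easiest to see for finite $X$ and a distribution $q_0$ that is
not assumed to be optimal. Eq.~\eqref{eq:key} still holds, since it is only
algebra. With $r_0=w/Z$ we have $D(q_0\Vert r_0)=\ln Z$, and so
\[
W_d(q_0)-W_d(r_0)=D(q_0\Vert r_0)+D(r_1\Vert q_1)\,.
\]
Thus every initial distribution either satisfies Eq.~\eqref{eq:main} or is
strictly improved upon by an explicit competitor. A prior cannot be improved
upon.

A stationarity argument needs $W_d$ to be differentiable at $q_0$, and it needs
room to move from $q_0$ both toward and away from $r_0$. That room exists only
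if $r_0/q_0$ is bounded, which on an infinite state space does not follow from
full support. This is the reason for the approximation step in~\cite{kw21}. The
comparison above never moves along a line through $q_0$, so it needs no
differentiability, interior point or continuity of $W_d$. It also does not use
the convexity of $W_d$ or the data processing inequality.

Information about the support of the prior comes out of the proof. Suppose that
$X$ is finite and all $P(y|x)$ are positive. Then $q_1$ is positive everywhere,
and so is $q_0=w$ by Eq.~\eqref{eq:w}. This is the sufficient condition for full
support that is proved in~\cite{kw17} by a separate study of derivatives at the
boundary.

\section{Thermodynamics of computation}

In the model of a computer in~\cite{kw17}, a function $g:X\to V$ groups the
states into macrostates, and each macrostate $v$ has a fixed distribution
$s(\cdot|v)$ on $g^{-1}(v)$. An input distribution $p_0^V$ over $V$ prepares the
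system in $[\Phi(p_0^V)](x):=s(x|g(x))\,p_0^V(g(x))$. The computer is
\textbf{cyclic} if there is a map $\pi(v'|v)$ such that
\[
\sum_xP(y|x)\,s(x|v)=s(y|g(y))\,\pi(g(y)|v)\qquad\text{for all }y,v\,.
\]
The process then takes $\Phi(p_0^V)$ to $\Phi(p_1^V)$, where
$p_1^V:=\pi p_0^V$. We assume that each $s(\cdot|v)$ is admissible. This is
automatic if $X$ is finite. By concavity of entropy, it also holds whenever some
input of full support has an admissible image under $\Phi$.

Let $\sigma(v)$ be the entropy of $s(\cdot|v)$, so that
$S(\Phi(p^V))=S(p^V)+\langle\sigma\rangle_{p^V}$. For a cyclic computer and an
admissible $\Phi(p_0^V)$, Eq.~\eqref{eq:wd} becomes
\[
W_d(\Phi(p_0^V))=S(p_1^V)-S(p_0^V)-\langle\Q^V\rangle_{p_0^V}\,,
\]
with all sums absolutely convergent, where
\[
\Q^V(v):=\sum_xs(x|v)\Q(x)+\sigma(v)-\sum_{v'}\pi(v'|v)\sigma(v')\,.
\]
This is again of the form of Eq.~\eqref{eq:wd}, with state space $V$, map $\pi$
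and heat $\Q^V$.

Now let $q_0^V$ minimize dissipation among inputs with admissible image. These
include all finitely supported inputs, which are the only competitors used in
Section~\ref{sec:main}. The proof given there therefore applies unchanged. For
every $r_0^V$ with admissible image,
\[
D(r_0^V\Vert q_0^V)
=\big[W_d(\Phi(r_0^V))-W_d(\Phi(q_0^V))\big]+D(r_1^V\Vert q_1^V)\,,
\]
which is the coarse-grained result of~\cite{kw17}.

\section{Conclusion}

For a process on a countable state space that has a prior, the dissipation of
any admissible initial distribution can be read off from one identity,
Eq.~\eqref{eq:key}. Two evaluations of that identity and Gibbs' inequality show
that the weights appearing in it are the prior itself. Since only the form of
Eq.~\eqref{eq:wd} was used, the proof applies under the same assumptions to any
cost that is an entropy change plus a linear term.

\appendix

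\section{Priors over convex sets of distributions}
\label{app:convex}

If the initial distribution is confined to a convex set, the competitor $w/Z$
may lie outside that set. Eq.~\eqref{eq:key} then reduces the problem to
Csisz\'ar's Pythagorean inequality~\cite{csiszar}, which we prove in the form
needed by Tops{\o}e's mixture argument~\cite{topsoe}. A similar mixture identity
is used in~\cite{kw21} to compute a derivative. Here one of its terms is dropped
because of its sign, and no derivative is needed.

\begin{proposition}
Let $X$ be finite or countably infinite, let $\Delta$ be a convex set of
admissible distributions, and let $q_0$ minimize $W_d$ over $\Delta$. For every
$r_0\in\Delta$,
\begin{equation}
\big[W_d(r_0)-W_d(q_0)\big]+D(r_1\Vert q_1)\ \ge\ D(r_0\Vert q_0)\,.
\label{eq:convex}
\end{equation}
If $q_0=tr_0+(1-t)u_0$ for some $u_0\in\Delta$ and $0<t<1$, then equality holds
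and all terms are finite. In particular, Eq.~\eqref{eq:kw} holds for every
$r_0\in\Delta$ when $q_0$ is in the relative interior of $\Delta$.
\end{proposition}

\begin{proof}
Define $w$ by Eq.~\eqref{eq:w}. By Eq.~\eqref{eq:key}, the left side of
Eq.~\eqref{eq:convex} is $D(r_0\Vert w)$, and $D(\cdot\Vert w)$ is non-negative
on $\Delta$ and zero at $q_0$. For $u_0\in\Delta$ and $0<t<1$, the mixture
$m=tr_0+(1-t)u_0$ lies in $\Delta$, so
\begin{equation}
0\le D(m\Vert w)=t\big[D(r_0\Vert w)-D(r_0\Vert m)\big]
+(1-t)\big[D(u_0\Vert w)-D(u_0\Vert m)\big]\,.
\label{eq:mix}
\end{equation}
Indeed, the brackets are the averages of $\ln(m/w)$ under $r_0$ and $u_0$. The
subtracted divergences are finite, being at most $-\ln t$ and $-\ln(1-t)$.

Take $u_0=q_0$. The second bracket is then $-D(q_0\Vert m)\le0$, so the first is
non-negative:
\[
D(r_0\Vert w)\ \ge\ D(r_0\Vert m)\ \ge\
\sum_xr_0(x)\ln\frac{r_0(x)}{q_0(x)+t\,r_0(x)}\,.
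\]
Each summand is at least $-q_0(x)$ and increases as $t\downarrow0$. By monotone
convergence the sum tends to $D(r_0\Vert q_0)$, which proves
Eq.~\eqref{eq:convex}.

For the equality case, choose $u_0$ and $t$ so that $m=q_0$. Then
$D(m\Vert w)=0$, while both brackets in Eq.~\eqref{eq:mix} are non-negative by
what we have just proved. Hence both vanish, and
$D(r_0\Vert w)=D(r_0\Vert q_0)\le-\ln t$. If $q_0$ is in the relative interior
of $\Delta$, the segment from any $r_0\in\Delta$ to $q_0$ extends beyond $q_0$
within $\Delta$, so such $u_0$ and $t$ exist.
\end{proof}

\end{document}
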